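\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}
\title[The quasi-Neumann condition for LLE]{A Short Proof of the Quasi-Neumann Condition for Locally Linear Embedding on the Interval and Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Lyons on the mixed-type operator that describes Locally Linear Embedding on an interval or disc. The theorem says that an eigenfunction is $C^2$ exactly when it satisfies a quasi-Neumann condition where the operator degenerates, and that this condition makes the operator self-adjoint with discrete, nonnegative spectrum. We replace the Frobenius method by one integral identity, which writes the derivative of a solution as an average of the solution itself. The same argument covers both domains and yields the min-max formula for the eigenvalues.
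\end{abstract}
\maketitle

\section{Introduction}

We consider the eigenvalue problem for the differential operator behind \textit{Locally Linear Embedding} (LLE), the dimension reduction algorithm of Roweis and Saul \cite{RS}. The algorithm approximates each data point by an affine combination of the points within distance $\epsilon$ and stores the weights in a matrix $W$. For data on a manifold $M$ with boundary, Wu and Wu \cite{WW} described the pointwise asymptotics of $\epsilon^{-2}(I-W)$ by a second order operator $D_\epsilon$. This operator is elliptic on an interior region $M_+$, hyperbolic on a thin collar $M_-$ of $\p M$, and degenerate on the interface $\Gamma=\p M_+$. The asymptotics supply no boundary condition for the equation
\begin{equation}\label{eq:PDE}
D_\epsilon u=\lambda u\quad\textrm{on}\quad M,\qquad \lambda\in\mathbb C.
\end{equation}
Lyons \cite{L} showed that, on the interval and disc, the requirement $u\in C^2(M)$ acts as one.

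We treat both domains as balls. Let $r\in[0,\rho]$ be the distance to the center and $\theta\in S$ the direction. For $M=[0,1]$ we have $\rho=\frac12$ and $S=\{\pm1\}$ with counting measure, and all terms with a $\theta$-derivative are omitted. For the closed unit disc, $\rho=1$ and $S$ is the circle. In both cases $M_+=\{r<R\}$ for some $R<\rho$, and
\begin{equation}\label{eq:SL}
D_\epsilon u=-\frac1{w(r)}\p_r\big(p(r)\p_ru\big)-\frac{c(r)}{r^2}\p_\theta^2u
\end{equation}
away from $\Gamma$. The coefficients are given in Section \ref{sec:op}. In \cite{L}, the functions $p,w$ are called $p_1,w_1$ on the interval and $p_2,w_2$ on the disc.

\subsection{Eigenfunction and eigenvalue properties.}
In this section, we fix the meaning of the boundary condition and state the results. An \textit{eigenfunction} is a nonzero $u\in C(M)\cap C^2(M\backslash\Gamma)$ that satisfies (\ref{eq:PDE}) off $\Gamma$. No derivative is assumed to exist on $\Gamma$. The \textit{quasi-Neumann condition} is
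\begin{equation}\label{eq:qN}
\lim_{x\to x_*}(p\,\p_ru)(x)=0\quad\textrm{for every }x_*\in\Gamma.
\end{equation}

To speak of self-adjointness, we need a domain in $H=L^2(M_+,w)$, whose measure is $d\mu=w\,dr\,d\theta$. Let $Y$ range over the standard orthonormal basis of $L^2(S)$. On the disc, $Y$ is a multiple of $e^{i\nu\theta}$ with $\nu\in\mathbb Z$. On the interval, $Y$ is even or odd and we put $\nu=0$. With $u_Y(r)=\int_Su(r,\theta)\overline{Y(\theta)}\,d\theta$, set
\[
\cD=\left\{u\in H\cap H^2_{\rm loc}(M_+):\ D_\epsilon u\in H,\ \ \lim_{r\uparrow R}p(r)u_Y'(r)=0\textrm{ for every }Y\right\}.
\]
On the interval, the last requirement is (\ref{eq:qN}) from within $M_+$. On the disc, where the gradient of an $H^2_{\rm loc}$ function has no pointwise values, it is (\ref{eq:qN}) for each Fourier coefficient. The following result contains \cite[Thms. 1.1 and 1.2]{L} and is proved in Section \ref{sec:proof}.

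\begin{theorem}\label{thm:main}
Let $M$ be the unit interval or the closed unit disc. There is an $\epsilon_0>0$ such that, whenever $0<\epsilon\le\epsilon_0$, the nonzero $C^2(M)$ solutions of (\ref{eq:PDE}) are exactly the eigenfunctions satisfying (\ref{eq:qN}). Moreover, on the domain $\cD$:
\begin{enumerate}
\item $D_\epsilon$ is a self-adjoint operator in $L^2(M_+,w)$.
\item Its spectrum is discrete and lies in $[0,\infty)$.
\item Its kernel is the space of constants.
\item Restriction to $M_+$ maps the $C^2(M)$ solutions of (\ref{eq:PDE}) bijectively onto $\ker(D_\epsilon-\lambda)$.
\end{enumerate}
\end{theorem}

The last item shows that $C^2(M)$ contains an orthonormal eigenbasis and is therefore a core. Hence every domain between $C^2(M)$ and $\cD$, such as one defined by the pointwise condition (\ref{eq:qN}), gives the same operator after closure. The proof uses the form
\[
Q(u,v)=\int_{M_+}\Big(p\,\p_ru\,\overline{\p_rv}+\frac{cw}{r^2}\,\p_\theta u\,\overline{\p_\theta v}\Big)dr\,d\theta,
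\qquad V=\{v\in H\cap H^1_{\rm loc}(M_+):Q(v,v)<\infty\},
\]
and it gives the variational principle of \cite[Thms. 1.3 and 1.4]{L} with no further work.

\begin{cor}\label{cor:minmax}
For $0<\epsilon\le\epsilon_0$, the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $D_\epsilon$ are
\begin{equation}\label{eq:minmax}
\lambda_j=\max_{\substack{E\subset H\\ \dim E=j-1}}\ \min_{v\in V\cap E^\perp\backslash\{0\}}\frac{Q(v,v)}{\|v\|_H^2}.
\end{equation}
\end{cor}

In \cite{L}, Lyons treats the two domains in turn. On each, he expands the coefficients in power series, checks that the indicial roots do not differ by an integer, and builds two Frobenius solutions from a recurrence. He then discards the singular solution and appeals to Sturm-Liouville theory \cite{N} for the spectrum. Our proof needs neither analyticity nor the singular solution. Its idea is visible in the model equation $-xu''-\beta u'=\lambda u$ with $\beta>0$. If $|x|^\beta u'\to0$ at the origin, then one integration gives
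\[
u'(x)=-\lambda\int_0^1t^{\beta-1}u(tx)\,dt
\]
for both signs of $x$. The degeneracy has disappeared, and $u'$ is as regular as $u$. An elementary compactness estimate then gives the spectral statements. It also shows that an eigenfunction on the disc has finitely many Fourier modes, so we need not assume that eigenfunctions are separable.

These tools are classical. Condition (\ref{eq:qN}) is the zero flux condition of Feller \cite{F}, and Epstein and Mazzeo \cite{EM} use it to select the smooth solutions of Wright-Fisher equations. The integral above is the usual inverse of $x\p_x+\beta$ in the theory of Fuchsian equations \cite{BG,KR}. That a quadratic form encodes its natural boundary condition goes back at least to \cite[Ch. 6]{CH} and is used in \cite{L}. Monard and Zou \cite{MZ} study the self-adjoint realizations of a model operator on the disc with the same degeneracy as $D_\epsilon$ on $M_+$.

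\subsection{Outline.}
In Section \ref{sec:op}, we write down $D_\epsilon$ and verify the properties of its coefficients that we need. In Section \ref{sec:proof}, we prove the integral identity and the compactness estimate, and we deduce Theorem \ref{thm:main} and Corollary \ref{cor:minmax}.

\section{LLE on the Interval and Disc}\label{sec:op}

In this section, we recall the operator from \cite[Secs. 3.1 and 4.1]{L} and put it in the form (\ref{eq:SL}).

\subsection{Presentation of the differential operator.}
Let $0<\epsilon<\frac12$ and $s=\min\{1,(\rho-r)/\epsilon\}$. On both domains,
\[
D_\epsilon=-a\,\p_r^2+b\,\p_r-\frac{c}{r^2}\,\p_\theta^2.
\]
On the interval, $c$ plays no role and we set it equal to $1$, while
\[
a=\frac{4s-1-s^2}{12},\qquad b=\frac{6(1-s)}{(1+s)^3}.
\]
On the disc, let $h(s)=\sqrt{1-s^2}$. The sigma functions of \cite{WW,L} are
\begin{align*}
\sigma_0&=\frac\pi2+2\int_0^sh(t)\,dt,&\sigma_2&=\frac\pi8+\frac23\int_0^sh(t)^3\,dt,&\sigma_{2,2}&=\frac\pi8+2\int_0^st^2h(t)\,dt,\\
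\sigma_{1,2}&=-\frac23h^3,&\sigma_3&=-\frac2{15}h^5,&\sigma_{3,2}&=\frac{2+3s^2}{5}\,\sigma_{1,2}.
\end{align*}
In terms of
\[
Z=\sigma_0\sigma_{2,2}-\sigma_{1,2}^2,\qquad N=\sigma_{2,2}^2-\sigma_{3,2}\sigma_{1,2},\qquad K=\sigma_2\sigma_{2,2}-\sigma_3\sigma_{1,2},
\]
the coefficients are
\[
a=\frac N{2Z},\qquad b=\frac{2|\sigma_{1,2}|-K/r}{2Z},\qquad c=\frac K{2Z}.
\]
For $r\le\rho-\epsilon$, the operator is $-\frac16\Delta$ on the interval and $-\frac18\Delta$ on the disc.

\begin{prop}\label{prop:coef}
The functions $a,b,c$ are locally Lipschitz on $(0,\rho]$ and smooth on $(\rho-\epsilon,\rho)$, and $c>0$. The function $a$ has exactly one zero $R$. It lies in $(\rho-\epsilon,\rho)$ and satisfies
\[
a'(R)<0<b(R),\qquad \beta:=-\frac{b(R)}{a'(R)}=O(\epsilon).
\]
\end{prop}

The signs of $a$ and $c$ were studied in \cite[Prop. 13]{WW}. The inequality $b(R)>0$ is what makes $p$ vanish on $\Gamma$.

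\begin{proof}[Proof of Proposition \ref{prop:coef}]
On the interval, $a$ has positive $s$-derivative and vanishes at $s=2-\sqrt3$, where $b>0$.

On the disc, the six sigma functions are smooth on $(0,1)$ with positive, bounded derivatives; for the last one, $\sigma_{3,2}'=2s^3h$. There the first three are positive and the last three are negative. Hence $Z,N,K$ have positive derivatives on $(0,1)$. Since
\[
Z(0)=\frac{\pi^2}{16}-\frac49>0,\qquad K(0)=\frac{\pi^2}{64}-\frac4{45}>0,\qquad N(0)=\frac{\pi^2}{64}-\frac8{45}<0<N(1),
\]
$Z$ and $K$ are positive, and $N$ has a single zero, which is simple and lies in $(0,1)$. At this zero, $\sigma_{2,2}^2=\sigma_{3,2}\sigma_{1,2}\le\sigma_{1,2}^2$. As $\sigma_2\le\sigma_2(1)=\frac\pi4$, we get $K\le\sigma_2\sigma_{2,2}<|\sigma_{1,2}|$ there. Because $R>\frac12$, this gives $b(R)>0$.

On both domains, $a$ is a fixed function of $s$, so $a'(R)$ is a negative constant times $\epsilon^{-1}$. Since $b(R)$ is bounded independently of $\epsilon$, we have $\beta=O(\epsilon)$.
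\end{proof}

\subsection{The Sturm-Liouville form.}
From now on, let $\epsilon\le\epsilon_0$, where $\epsilon_0<\frac12$ is chosen so that $0<\beta<1$. The function $-b/a-\beta/(r-R)$ extends smoothly across $R$. Let $\tilde p$ be the exponential of one of its primitives, and set $\tilde w=(R-r)\tilde p/a$. Both functions are positive and locally Lipschitz on $(0,\rho]$ and smooth near $R$. Define
\begin{equation}\label{eq:pw}
p=(R-r)|R-r|^{\beta-1}\tilde p,\qquad w=|R-r|^{\beta-1}\tilde w.
\end{equation}
Then $p=aw$ and $p'=-bw$ for $r\ne R$, which gives (\ref{eq:SL}). We choose the primitive so that, near the center, $w=1$ on the interval and $w=r$ on the disc. These are the coefficients of \cite{L}, with the integral defining $p_2$ read as a principal value across $\Gamma$. By (\ref{eq:pw}), $p$ tends to $0$ at $R$, and both $w$ and $1/p$ are integrable near $R$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

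In this section, we prove one statement about the radial equation and one about the form $Q$, and then combine them. We use three textbook results.
\begin{itemize}
\item \textit{Rellich's theorem} \cite[Ch. 7]{GT}. For a ball $B$, the inclusion $H^1(B)\subset L^2(B)$ is compact.
\item \textit{Interior regularity} \cite[Thm. 8.8 and Cor. 8.11]{GT}. If the matrix function $F$ is locally Lipschitz and positive definite, $u\in H^1_{\rm loc}$, and $\operatorname{div}(F\nabla u)\in L^2_{\rm loc}$, then $u\in H^2_{\rm loc}$. Weak solutions of $-\Delta u=\lambda u$ are smooth.
\item \textit{The spectral theorem for forms} \cite[Thms. VIII.15, XIII.2, and XIII.64]{ReS}. Let $Q$ be a closed, nonnegative form whose domain $V$ is dense and compactly embedded in $H$. Define $Au=f$ to mean that $u\in V$ and $Q(u,v)=\langle f,v\rangle$ for all $v\in V$. Then $A$ is self-adjoint and has an orthonormal eigenbasis, with eigenvalues $0\le\lambda_j\to\infty$ given by (\ref{eq:minmax}).
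\end{itemize}

\subsection{Regularity across the interface.}
A function $y(r)Y(\theta)$ solves (\ref{eq:PDE}) away from the center when
\begin{equation}\label{eq:rad}
-ay''+by'=gy,\qquad g(r)=\lambda-\frac{\nu^2c(r)}{r^2}.
\end{equation}
For $r\neq R$, this equation reads $-(py')'=wgy$.

\begin{prop}\label{prop:reg}
For all $\lambda$ and $\nu$, equation (\ref{eq:rad}) has a solution $z\in C^2((0,\rho])$ with the following property. If $y$ is a $C^2$ solution on $(0,R)$ or on $(R,\rho]$ and $py'\to0$ as $r\to R$, then $y$ has a limit $y(R)$, and $y=y(R)z$ on that interval.
\end{prop}

This one statement provides regularity at $\Gamma$, continuation through $M_-$, and uniqueness of the continuation.

\begin{proof}[Proof of Proposition \ref{prop:reg}]
For continuous $y$ and $r\ne R$, the substitution $\tau=R+t(r-R)$ and (\ref{eq:pw}) give
\begin{equation}\label{eq:avg}
\frac1{p(r)}\int_r^R(wgy)(\tau)\,d\tau=\frac1{\tilde p(r)}\int_0^1t^{\beta-1}(\tilde wgy)\big(R+t(r-R)\big)\,dt=:Ty(r).
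\end{equation}
The right side is continuous in $r$, including at $R$, and it is $C^1$ near $R$ if $y$ is.

Set $Gy(r)=\int_R^rTy$, and let $J\subset(0,\rho]$ be a compact interval containing $R$. For $r\in J$, $|Ty(r)|$ is at most a constant $C$ times the maximum of $|y|$ between $R$ and $r$. By induction,
\[
|G^ny(r)|\le\frac{C^n|r-R|^n}{n!}\max_J|y|,
\]
so $I-G$ is invertible on $C(J)$. As $J$ is arbitrary, there is a unique continuous $z$ on $(0,\rho]$ with $z=1+Gz$. The identity $z'=Tz$ shows first that $z$ is $C^1$, and then that $z$ is $C^2$ near $R$. For $r\ne R$ it says that $pz'=\int_r^Rwgz$, so $z$ is $C^2$ and solves (\ref{eq:rad}) there. The equation holds at $R$ by continuity.

Now let $y$ be as in the statement. Since $1/p$ is integrable near $R$, so is $y'$, and $y(R)$ exists. Integrating the equation from $R$ gives $py'=\int_r^Rwgy$. By (\ref{eq:avg}), $(I-G)y=y(R)$, and hence $y=y(R)z$.
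\end{proof}

\subsection{Compactness on the elliptic region.}
Write $B_r$ for the open ball of radius $r$ about the center of $M$, and set $\|v\|_V^2=Q(v,v)+\|v\|_H^2$.

\begin{prop}\label{prop:cpt}
The space $V$ is complete, dense in $H$, and compactly embedded in $H$.
\end{prop}

In view of Rellich's theorem, the only point is that mass cannot concentrate at $\Gamma$.

\begin{proof}[Proof of Proposition \ref{prop:cpt}]
On each $B_r$ with $r<R$, the norms of $H$ and $V$ are equivalent to those of $L^2$ and $H^1$. A Cauchy sequence in $V$ thus converges in $H^1_{\rm loc}$, and then in $V$ by Fatou's lemma. Density holds because $C_c^\infty(M_+)\subset V$.

Let $v\in V$ and $r,t\in(R/2,R)$. For almost every $\theta$, the Cauchy-Schwarz inequality gives
\[
|v(r,\theta)|^2\le2|v(t,\theta)|^2+2\int_{R/2}^R\frac{d\tau}{p(\tau)}\int_{R/2}^Rp(\tau)|\p_rv(\tau,\theta)|^2\,d\tau.
\]
Integrating against $w(t)\,dt\,d\theta$ yields $\int_S|v(r,\theta)|^2d\theta\le C\|v\|_V^2$, with $C$ independent of $r$ and $v$. Therefore
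\[
\int_{M_+\backslash B_r}|v|^2\,d\mu\le C\|v\|_V^2\int_r^Rw.
\]
Since $w$ is integrable, the inclusion $V\to H$ is the norm limit, as $r\uparrow R$, of the maps $v\mapsto\mathbf 1_{B_r}v$. These are compact by Rellich's theorem.
\end{proof}

\subsection{Identification of the operator and its eigenfunctions.}
By Proposition \ref{prop:cpt}, the form $Q$ defines a self-adjoint operator $A$ with discrete spectrum in $[0,\infty)$ given by (\ref{eq:minmax}). Its kernel is $\{v\in V:Q(v,v)=0\}$. This is the space of constants, because $M_+$ is connected and $\mu$ is finite. It remains to identify $A$ with $D_\epsilon$ and to compare eigenfunctions.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:minmax}]
Let $Q_r$ be the part of the integral $Q$ over $B_r$. For $u\in H^2_{\rm loc}(M_+)$, $v\in H^1_{\rm loc}(M_+)$, and $0<r<R$, Green's formula reads
\begin{equation}\label{eq:green}
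p(r)\int_S(\p_ru\,\overline v)(r,\theta)\,d\theta=Q_r(u,v)-\int_{B_r}D_\epsilon u\,\overline v\,d\mu.
\end{equation}

\textbf{Step 1.} \textit{If $u\in\Dom A$, then $u\in\cD$ and $D_\epsilon u=Au$.} In Cartesian coordinates, $Q$ has locally Lipschitz, positive definite coefficients on $M_+$. Testing against $C_c^\infty(M_+)$ and using interior regularity, we get $u\in H^2_{\rm loc}(M_+)$ and $D_\epsilon u=Au$. Take $v=\chi(r)Y(\theta)\in V$, where $\chi$ is smooth, equal to $0$ near $0$, and equal to $1$ near $R$. As $r\uparrow R$, (\ref{eq:green}) gives
\[
p(r)u_Y'(r)\to Q(u,v)-\langle Au,v\rangle=0.
\]

\textbf{Step 2.} \textit{Every eigenvector of $A$ extends to a $C^2(M)$ solution of (\ref{eq:PDE}).} The rotations of the disc, or the reflection of the interval, preserve $\mu$ and $Q$. They act on each finite-dimensional eigenspace as commuting unitary maps, so $A$ has an orthonormal eigenbasis $\{e_j\}$ of functions of the form $y(r)Y(\theta)$. By Step 1, such a $y$ lies in $H^2_{\rm loc}(0,R)$, solves (\ref{eq:rad}), and satisfies $py'\to0$. The equation shows that $y\in C^2(0,R)$. By Proposition \ref{prop:reg}, $y(R)zY$ extends $e_j$ to a $C^2$ solution on $\{0<r\le\rho\}$. Near the center, $e_j$ is an eigenfunction of the Laplacian and is smooth. Every eigenvector is a finite combination of the $e_j$, so the claim follows.

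\textbf{Step 3.} \textit{If $u\in\cD$, then $u\in\Dom A$.} For $e_j=yY$, two applications of (\ref{eq:green}) give
\[
\int_{B_r}(D_\epsilon u-\lambda_ju)\,\overline{e_j}\,d\mu=\big(u_Y\,\overline{py'}-pu_Y'\,\overline y\big)(r).
\]
Both $py'$ and $pu_Y'$ tend to $0$ as $r\uparrow R$. Since $1/p$ is integrable near $R$, both $y$ and $u_Y$ stay bounded. Hence $\langle D_\epsilon u,e_j\rangle=\lambda_j\langle u,e_j\rangle$, and
\[
\sum_j\lambda_j^2|\langle u,e_j\rangle|^2=\|D_\epsilon u\|_H^2<\infty.
\]
Thus $u\in\Dom A$. Together with Step 1, this shows that $A$ is $D_\epsilon$ on the domain $\cD$, which proves items (1)--(3) and Corollary \ref{cor:minmax}.

\textbf{Step 4.} \textit{An eigenfunction is in $C^2(M)$ if and only if it satisfies (\ref{eq:qN}).} A $C^2(M)$ function satisfies (\ref{eq:qN}) because its gradient is bounded and $p\to0$ at $\Gamma$.

Conversely, let $u$ be an eigenfunction satisfying (\ref{eq:qN}). The limit there is uniform because $\Gamma$ is compact, so $pu_Y'\to0$ from both sides of $R$. As $u$ is bounded, its restriction to $M_+$ lies in $\cD$, and hence in $\ker(A-\lambda)$. By Step 2, there is a $C^2(M)$ solution $\tilde u$, possibly zero, that equals $u$ on $M_+$. Each coefficient $y=(u-\tilde u)_Y$ solves (\ref{eq:rad}) on $(R,\rho]$ with $py'\to0$, and $y(R)=0$ by continuity. Proposition \ref{prop:reg} gives $y=0$ for every $Y$. Therefore $u=\tilde u\in C^2(M)$.

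The same reasoning shows that two $C^2(M)$ solutions of (\ref{eq:PDE}) that agree on $M_+$ agree on $M$. With Step 2, this proves item (4).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} M. S. Baouendi and C. Goulaouic. Cauchy problems with characteristic initial hypersurface. \textit{Comm. Pure Appl. Math.}, 26:455--475, 1973.

\bibitem{CH} R. Courant and D. Hilbert. \textit{Methods of Mathematical Physics, Vol. I}. Interscience, 1953.

\bibitem{EM} C. L. Epstein and R. Mazzeo. Wright-Fisher diffusion in one dimension. \textit{SIAM J. Math. Anal.}, 42:568--608, 2010. arXiv:0907.3881.

\bibitem{F} W. Feller. The parabolic differential equations and the associated semi-groups of transformations. \textit{Ann. of Math.}, 55:468--519, 1952.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \textit{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

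\bibitem{KR} S. Kichenassamy and A. D. Rendall. Analytic description of singularities in Gowdy spacetimes. \textit{Classical Quantum Gravity}, 15:1339--1355, 1998. arXiv:1709.09710.

\bibitem{L} A. Lyons. Towards spectral convergence of Locally Linear Embedding on manifolds with boundary. arXiv:2501.09572, 2025.

\bibitem{MZ} F. Monard and Y. Zou. Boundary triples for a family of degenerate elliptic operators of Keldysh type. arXiv:2302.08133, 2023.

\bibitem{N} M. A. Naimark. \textit{Linear Differential Operators, Part II}. Ungar, 1968.

\bibitem{ReS} M. Reed and B. Simon. \textit{Methods of Modern Mathematical Physics, Vols. I and IV}. Academic Press, 1972 and 1978.

\bibitem{RS} S. T. Roweis and L. K. Saul. Nonlinear dimensionality reduction by locally linear embedding. \textit{Science}, 290:2323--2326, 2000.

\bibitem{WW} H.-T. Wu and N. Wu. When Locally Linear Embedding hits boundary. \textit{J. Mach. Learn. Res.}, 24(69):1--80, 2023.

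\end{thebibliography}
\end{document}
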